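# Z-Channel Bounds for $K$-User Unit-Gain Interference Channels: When They Approximate Capacity, and to Within How Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real Gaussian interference channels with $K$ users, unit direct gains, cross gains equal to zero or one, equal transmit powers, and arbitrary noise variances. For five three-user topologies, Kim, Chen, and Vishwanath showed that the single-user and two-user Z-channel bounds are within one bit of capacity. We find all topologies for which these bounds are within a gap independent of the power and the noise variances. The condition is that receivers sharing an interferer conflict with the same users. For each such topology we determine the smallest gap, up to absolute multiplicative and additive constants. The largest of these gaps is $\frac K8\log_2\frac{K}{\ln K}+O(K)$ bits per user, although ten bits suffice for all of these topologies when the noise variances are equal. The lower bounds on the gap hold for arbitrary codes.

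## I. Introduction

### A. Motivation

The capacity region of the two-user Gaussian interference channel is known to within one bit [2]. For larger networks, the gap in such approximations often grows with the number of users. A typical scheme divides the signal scale into layers and aligns the interference in each layer. Since aligned signals add up, each layer needs a guard space against carries. With about $K$ layers and $K$ interferers, the guard spaces cost of the order of $K\log K$ bits. An achievability proof cannot tell whether this loss is due to the scheme or to the channel.

The model of Kim, Chen, and Vishwanath [1] isolates this question. All nonzero gains equal one, so a channel is described by its topology and its noise levels. For five three-user topologies, they showed that bounds involving at most two users are within one bit of capacity for all noise levels.

In this paper, we ask which $K$-user topologies have such an approximation, and what takes the place of the one bit. The first answer is a local condition on the topology. The second is that the carries can be unavoidable. Suitable noise levels force every good code to be layered, and each layer then has a cost.

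### B. Related Work

Bresler, Parekh, and Tse [3] approximated the many-to-one channel with arbitrary gains to within $(2K+5)\log K$ bits per user, using layered lattice codes. Pairwise bounds give a constant gap for many-to-one and one-to-many channels whose direct gains exceed their cross gains [4]. Zhou and Yu [5] obtained a two-bit gap for cyclic channels with weak interference. These results bound the gap from above for particular topologies. For relay networks, Wu and Özgür [9], using an argument of Courtade and Özgür [8], showed that the gap to the cut-set bound can grow linearly in the number of nodes. We know of no earlier result showing that a finite per-user gap for an interference channel must have order $K\log K$.

For equal signal-to-noise ratios, Jafar [6] characterized the topologies in which every user can get half a degree of freedom with only topological knowledge at the transmitters. Our scheme borrows from that work the use of one generic precoder for each set of aligned interferers. Signal levels and signal spaces are combined in [7], and digit expansions with guard positions are standard in signal-scale alignment. We analyze the precoders by the second-moment argument used for projection theorems [13]. Such theorems were applied to degrees of freedom in [14].

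Our converse uses the I-MMSE relation [10] and two known inequalities. One is Stam's inequality, in the estimation form used by Verdú and Guo [11]. The other is a differential form of the submodularity of entropies of sums [12]. The new step is to force many separate transitions in the estimation error of a code, and to apply Stam's inequality at each of them.

### C. Main Results

A *topology* $D$ specifies a set of interferers $\mathcal I_k\subseteq\{1,\dots,K\}\setminus\{k\}$ for each receiver $k$. The channel is
$$Y_k=X_k+\sum_{j\in\mathcal I_k}X_j+Z_k,\qquad Z_k\sim\mathcal N(0,N_k),$$
and every transmitter has average power constraint $P$. We write $j\to k$ if $j\in\mathcal I_k$. Users $j$ and $k$ *conflict* if $j\to k$ or $k\to j$. The set of users that conflict with $k$ is denoted by $\partial k$.

The capacity region $\mathcal C$ is contained in the region $\mathcal R_o$ of nonnegative rate vectors satisfying
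$$R_k\le\tfrac12\log\Big(1+\frac P{N_k}\Big),\qquad R_j+R_k\le\tfrac12\log\Big(1+\frac{2P}{\min\{N_j,N_k\}}\Big)\quad(j\in\partial k).\tag{1}$$
The *gap* $\delta(D)\in[0,\infty]$ is the infimum of the $g\ge0$ such that
$$\big((R_1-g)^+,\dots,(R_K-g)^+\big)\in\mathcal C$$
for all $P,N_1,\dots,N_K>0$ and all $R\in\mathcal R_o$. In this notation, the result of [1] is that $\delta(D)\le1$ for its five channel types.

**Definition 1 (twin topology).** A topology is a *twin topology* if $\partial a=\partial b$ whenever receivers $a$ and $b$ have a common interferer. Its *classes* are the classes of the equivalence relation generated by having a common interferer.

The five types of [1] are twin topologies. So is every topology in which each transmitter interferes with at most one receiver, and every topology whose conflict graph is complete bipartite. The topology with links $1\to2$, $1\to3$, $3\to4$ is not a twin topology, but it becomes one when all links are reversed.

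In a twin topology, the members of a class $B$ have a common conflict set $\partial B$. Define
$$\mu_B=\min\{|B|,|\partial B|\},\qquad \Delta_B=\max\Big\{1,\max_{b\in B}|\mathcal I_b|\Big\},\qquad \beta(D)=\max_B\,\mu_B\log\Delta_B .$$

**Theorem 1 (gap of a topology).** The gap $\delta(D)$ is finite if and only if $D$ is a twin topology. In that case,
$$\tfrac1{32}\,\beta(D)\le\delta(D)\le2\beta(D)+12 .$$

**Theorem 2 (largest finite gap).** Let $\delta_K^*$ be the largest value of $\delta(D)$ over twin topologies with $K\ge3$ users. Then
$$\frac K8\log\frac K{\ln K}-\frac K4\ \le\ \delta_K^*\ \le\ \frac K8\log\frac K{\ln K}+K+10 .$$
If all noise variances are equal, then $\mathcal R_o$ is within ten bits per user of $\mathcal C$ for every twin topology.

The constant $1/8$ arises as follows. The noise levels force about $K/2$ layers, each layer costs about $\frac12\log K$ bits, and two conflicting users share the total.

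The outer bound in [1] is stated for all acyclic subsets of the side information graph. An acyclic triple consists of two conflicting users and a common interferer, which a twin topology cannot contain. For twin topologies, the $K$-user form of that bound therefore equals $\mathcal R_o$, and the gaps above apply to it too.

### D. Paper Organization and Notation

Section II proves the lower bounds on the gap. Section III gives the achievable scheme and the upper bounds. Section IV concludes.

We write $\log$ for the base-two logarithm, and $\mathbf z$ for a standard Gaussian vector independent of everything else. We normalize $P=1$ and call $\ell_k=\frac12\log(1/N_k)$ the *level* of user $k$.

Two consequences of Definition 1 are used throughout. First, $B\cap\partial B=\emptyset$, because no user conflicts with itself. Second, if a member of a class $A$ conflicts with a member of a class $B$, then $A\subseteq\partial B$ and $B\subseteq\partial A$. We then say that the two classes conflict.

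## II. Capacity Outer Bounds

### A. Preliminaries: Information Profiles

Fix a code of length $n$, with independent codewords $\mathbf x_1,\dots,\mathbf x_K$ and received vectors $\mathbf y_1,\dots,\mathbf y_K$. Let $\rho_k=\frac1nI(\mathbf x_k;\mathbf y_k)$. By Fano's inequality, if $g>\delta(D)$ and $R\in\mathcal R_o$, then some code satisfies
$$\rho_k\ge R_k-g\quad\text{for all }k.\tag{2}$$
For a set $S$ of users and a real number $u$, put $\mathbf x_S=\sum_{j\in S}\mathbf x_j$ and
$$F_S(u)=\tfrac1nI(\mathbf x_S;\mathbf x_S+2^{-u}\mathbf z),\qquad \phi_S=F_S' .$$
We abbreviate $F_{\{j,k\}}$ to $F_{jk}$, and similarly for other small sets.

**Lemma 1.** Let $S\subseteq S'$ and $k\notin S'$.

(a) $0\le\phi_S\le\phi_{S'}\le1$. The function $F_{S'}-F_S$ is nonnegative and nondecreasing.

(b) $F_S(u)\le\frac12\log(1+|S|4^u)$. In particular, $F_S(u)\le u+1$ if $|S|\le3$ and $u\ge0$.

(c) $F_{S'\cup k}-F_{S'}\le F_{S\cup k}-F_S$. In particular, $F_{jk}\le F_j+F_k$.

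(d) If $S\subseteq\mathcal I_k$, then $\rho_k\le F_{S\cup k}(\ell_k)-F_S(\ell_k)$.

(e) If $S\ne\emptyset$ and $w=\frac12\log|S|$, then $\phi_S(u)\ge\frac1{|S|}\sum_{j\in S}\phi_j(u+w)$.

*Proof.* For a random vector $\mathbf x$ with finite second moment, the derivative in $\gamma$ of $I(\mathbf x;\sqrt\gamma\,\mathbf x+\mathbf z)$, in nats, is half the minimum mean-square error of estimating $\mathbf x$ from that observation [10]. Hence
$$\phi_S(u)=\frac{4^u}n\,\mathrm{mmse}(\mathbf x_S\mid\mathbf x_S+2^{-u}\mathbf z).$$
Using the observation itself as the estimate gives $\phi_{S'}\le1$. Revealing $\mathbf x_{S'\setminus S}$ to the estimator gives $\phi_{S'}\ge\phi_S$.

Part (b) is the Gaussian maximum-entropy bound. It shows that all profiles vanish as $u\to-\infty$, which completes (a).

Parts (c) and (d) follow by data processing from the identity
$$F_{S\cup k}(u)-F_S(u)=\tfrac1nI(\mathbf x_k;\mathbf x_k+\mathbf x_S+2^{-u}\mathbf z).$$

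For (e), write $2^{-u}\mathbf z=\sum_{j\in S}2^{-u-w}\mathbf z_j$ with independent standard Gaussian vectors $\mathbf z_j$, and reveal every $\mathbf x_j+2^{-u-w}\mathbf z_j$. The estimation errors of the $\mathbf x_j$ are then independent and centered, so their mean squares add. This gives $\phi_S(u)\ge4^{-w}\sum_j\phi_j(u+w)$. ∎

For example, let $j\to k$ and $\ell=\max\{\ell_j,\ell_k\}$. Parts (a) and (d) give $\rho_j+\rho_k\le F_{jk}(\ell)$, and (b) then gives the Z-channel bound in (1).

### B. Topologies with Unbounded Gap

**Theorem 3.** If $D$ is not a twin topology, then $\delta(D)=\infty$.

*Proof.* There are users with $j\to a$, $j\to b$, and $c\in\partial a\setminus\partial b$. Suppose that $\delta(D)<g<\infty$, and let $L>0$. Users not mentioned below get rate zero.

Suppose first that $a$ and $b$ conflict. Give all users level $L$, and give $j,a,b$ rate $L/2$. This vector lies in $\mathcal R_o$. Three applications of Lemma 1(d) telescope to
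$$\rho_j+\rho_a+\rho_b\le F_{jab}(L)\le L+1,$$
which contradicts (2) for large $L$.

Otherwise, $j,a,b,c$ are distinct. Give $b$ and $c$ level $L$, give all other users level $2L$, and give $j,a,b,c$ rate $L$. This vector lies in $\mathcal R_o$ because $b$ and $c$ do not conflict. Lemma 1 gives
$$\rho_b\le L+1-F_j(L).$$
If $a\to c$, it also gives
$$\rho_c\le L+1-F_a(L),\qquad \rho_j+\rho_a\le F_{ja}(2L)\le F_j(L)+F_a(L)+L .$$
If $c\to a$, it gives $\rho_c\le F_c(L)$ and $\rho_j\le F_j(2L)$. Since $\phi_{jc}\ge\phi_j$, we then also have
$$\rho_a\le2L+1-F_{jc}(2L)\le2L+1-F_c(L)-F_j(2L)+F_j(L).$$
In both cases $\rho_j+\rho_a+\rho_b+\rho_c\le3L+2$, which contradicts (2) for large $L$. ∎

### C. The Cost of Each Layer

**Theorem 4.** Let $D$ be a twin topology and let $m,s\ge1$. Suppose there are distinct users $b_1,\dots,b_m$, a set $T\subseteq\mathcal I_{b_m}$ of size $s$, and a set $V$ with $T\subseteq V\subseteq\bigcup_i\mathcal I_{b_i}$, such that

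- each $b_i$ with $i<m$ shares an interferer in $V$ with some $b_{i'}$, where $i'>i$;
- $|\partial b_m\setminus V|\ge m-1$.

Then $\delta(D)\ge\frac m4\log s$.

*Proof.* The users $b_i$ lie in one class $B$, and $V\subseteq\partial B$. Choose distinct users $a_1,\dots,a_{m-1}\in\partial B\setminus V$. Define the indices $\iota(a_i)=i$ and $\iota(v)=\max\{i:v\to b_i\}$ for $v\in V$. For $L\ge1$, assign levels and rates as follows.

| User | Level | Rate |
|---|---|---|
| $b_i$ | $(2i-1)L$ | $iL$ |
| $v\in(V\setminus T)\cup\{a_1,\dots,a_{m-1}\}$ | $2\iota(v)L$ | $\iota(v)L$ |
| $c\in T$ | $2mL$ | $mL+\frac12$ |
| any other user | $0$ | $0$ |

We check that this vector lies in $\mathcal R_o$. No rate exceeds the corresponding level. No two of the $b_i$ conflict. No two members of $T$ conflict either, since $c\to c'$ and $c\to b_m$ would place $c'$ in $B$. For the other pairs, use
$$i+\iota\le\max\{2i-1,2\iota\},\qquad \iota+\iota'\le2\max\{\iota,\iota'\},$$
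and note that the sum-rate bound in (1) exceeds the larger level by at least $\frac12$.

Fix $g>\delta(D)$, and for each $L$ take a code satisfying (2). Below, the constants in $O(\cdot)$ depend only on $g,m,s$.

*Step 1: interferers at a common receiver have comparable profiles.* Let $v\in V$, $i=\iota(v)$, and $j\to b_i$. By Lemma 1,
$$F_v((2i-1)L)\ge F_v(2iL)-L\ge(i-1)L-g,\tag{3}$$
$$F_{vj}((2i-1)L)\le(2i-1)L+1-\rho_{b_i}\le(i-1)L+g+1 .$$
Since $F_{vj}-F_v$ is nondecreasing, it follows that
$$F_j(u)\le F_{vj}(u)\le F_v(u)+2g+1\qquad\text{for }u\le(2i-1)L.\tag{4}$$

*Step 2: every signal in $T$ is layered.* We claim that, for $c\in T$ and $1\le i\le m$,
$$F_c((2i-1)L)\le(i-1)L+O(1),\qquad F_c(2iL)\ge iL-O(1).\tag{5}$$

For the first inequality, put $u=(2i-1)L$. The first hypothesis gives indices $i=i_0<\dots<i_p=m$ and users $v_1,\dots,v_p\in V$ with $v_r\to b_{i_{r-1}}$ and $\iota(v_r)=i_r$. Here $p=0$ if $i=m$. Put $v_{p+1}=c$. Since $v_1\to b_i$,
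$$F_{v_1}(u)\le u+1-\rho_{b_i}\le(i-1)L+g+1 .$$
By (4), $F_{v_{r+1}}(u)\le F_{v_r}(u)+2g+1$ for $1\le r\le p$. This proves the first inequality.

For $i=m$, the second inequality follows from $F_c(2mL)\ge\rho_c$. For $i<m$, put $u=2iL$. If $a_i\to b_m$, then (4) gives
$$F_c(u)\ge F_{a_i}(u)-2g-1\ge iL-3g-1 .$$
Otherwise $b_m\to a_i$, so $F_{b_m}(u)\le u+1-\rho_{a_i}\le iL+g+1$. By Lemma 1(d) and (3),
$$F_{cb_m}((2m-1)L)\ge\rho_{b_m}+F_c((2m-1)L)\ge(2m-1)L-2g .$$
Since $\phi_{cb_m}\le1$, this implies $F_{cb_m}(u)\ge u-2g$. Lemma 1(c) now gives $F_c(u)\ge F_{cb_m}(u)-F_{b_m}(u)\ge iL-3g-1$. This proves (5).

Let $\bar\phi=\frac1s\sum_{c\in T}\phi_c$. From (5) and $F_c(0)\ge0$ we get, for $1\le i\le m$,
$$\int_{(2i-2)L}^{(2i-1)L}\bar\phi=O(1),\qquad\int_{(2i-1)L}^{2iL}(1-\bar\phi)=O(1).\tag{6}$$

*Step 3: the sum of the signals pays at each transition.* Put $w=\frac12\log s$ and $u_0=L/3$, and assume $L\ge3w$. By Lemma 1(a) and (e),
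$$\phi_T(u)\ge\max\{\bar\phi(u),\bar\phi(u+w)\}.$$
For $t\in[L/3,2L/3]$ put $t_i=(2i-2)L+t$. The intervals $[t_i,t_i+L]$ are disjoint and lie in $[u_0,2mL]$. Therefore
$$\begin{aligned}\int_{u_0}^{2mL}(\phi_T-\bar\phi)&\ge\sum_{i=1}^m\int_{t_i}^{t_i+L}\big(\bar\phi(u+w)-\bar\phi(u)\big)\,du\\&=mw-\sum_{i=1}^m\Big[\int_{t_i}^{t_i+w}\bar\phi+\int_{t_i+L}^{t_i+L+w}(1-\bar\phi)\Big].\end{aligned}$$
Average over $t$. The average of each integral in the bracket is at most $3w/L$ times the corresponding integral in (6). Hence
$$\int_{u_0}^{2mL}(\phi_T-\bar\phi)\ge mw-O(1/L).\tag{7}$$

*Step 4: the sum rate.* For $c\in T$, Lemma 1(a), (c), and (d) give
$$\rho_{b_m}\le F_{cb_m}(u_0)-F_c(u_0)+\int_{u_0}^{2mL}(1-\phi_T),\qquad \rho_c\le F_c(u_0)+\int_{u_0}^{2mL}\phi_c .$$
Add these inequalities and average over $c$. By (2), (7), and Lemma 1(b),
$$2mL+\tfrac12-2g\le\tfrac12\log(1+2\cdot4^{u_0})-u_0+2mL-mw+O(1/L).$$
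Letting $L\to\infty$ gives $2g\ge mw$. ∎

### D. Lower Bounds on the Gap

*The lower bound in Theorem 1.* We may assume $\beta(D)>0$. Let $B$ attain $\beta(D)$, and put
$$\nu=|\partial B|,\qquad m=\lceil\mu_B/4\rceil,\qquad s=\lfloor\Delta_B/2\rfloor+1 .$$
Then $\sqrt{\Delta_B}\le s\le\Delta_B\le\nu$. Choose $b_m\in B$ with $\Delta_B$ interferers, and let $T$ consist of $s$ of them.

Since $B$ is a class, we can choose $b_{m-1},\dots,b_1$ in turn, each sharing an interferer with a user already chosen. Let $V$ consist of $T$ and these at most $m-1$ interferers. Then
$$|V|+m-1\le\frac\nu2+1+\frac{\nu-1}2<\nu+1,$$
so $|\partial B\setminus V|\ge m-1$. Theorem 4 gives $\delta(D)\ge\beta(D)/32$.

*The lower bound in Theorem 2.* Let each of $m$ receivers hear the same $s+m-1$ other transmitters, with no further cross links. This is a twin topology, and it fits in $K$ users if $2m+s-1\le K$. Theorem 4 applies with $V=T$. For instance, $m=s=3$ gives a gap of at least $\frac34\log3>1$ with eight users.

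Now take $s=\lceil K/\ln K\rceil\le K$ and $m=\lfloor(K+1-s)/2\rfloor\ge(K-s)/2$. Then
$$\delta_K^*\ge\frac m4\log s\ge\frac K8\log\frac K{\ln K}-\frac s8\log s,$$
where the first inequality is trivial if $m=0$. Finally, $s\log s\le K\log e+\log K\le2K$.

## III. Inner Bound

Throughout this section, $D$ is a twin topology. The receivers at which a transmitter $v$ interferes all lie in one class, which we denote by $\sigma(v)$. If $v$ interferes nowhere, we let $\sigma(v)$ be an additional empty class. In either case $v\notin\sigma(v)$.

Number the users so that $\ell_1\le\dots\le\ell_K$, with users of the same class and the same level numbered consecutively. The members of $\partial B$ cut a class $B$ into *runs*. Thus a run is a maximal subset of $B$ with no member of $\partial B$ numbered between two of its elements. Let $\kappa$ be the largest number of runs in a class. Let $m_v$ be the number of runs of $\sigma(v)$ that contain a user of level strictly less than $\ell_v$.

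**Theorem 5.** Let $w_1,\dots,w_K$ be nonnegative integers such that
$$\sum_{v\in\mathcal I_k:\ m_v\ge1}4^{-w_v}\le1\quad\text{for every }k.\tag{8}$$
Put $\theta=\max_vm_vw_v$ and $g=\theta/2+\kappa+9$. Then $((R_k-g)^+)_k\in\mathcal C$ for every $R\in\mathcal R_o$.

In the scheme, each class reserves some binary digit positions. Its interferers leave these positions empty, and interferer $v$ also leaves $w_v$ guard positions after each reserved block. A receiver's own signal need not occupy the positions reserved for it. Random precoding lets the receiver benefit from them anyway.

### A. Preliminaries: Reserved Positions

Fix $R\in\mathcal R_o$. Call user $k$ *active* if $R_k>g$. The other users stay silent. For active $k$, put
$$q_k=\lfloor\ell_k\rfloor\ge0,\qquad r_k=\lfloor R_k-\theta/2\rfloor-1 .$$
By (1), $R_k<q_k+2$, and $R_j+R_k<\max\{q_j,q_k\}+2$ for conflicting active users. Hence
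$$1\le r_k\le q_k,\qquad r_j+r_k+\theta\le\max\{q_j,q_k\}\quad(j\in\partial k,\ \text{both active}).\tag{9}$$

For a run $J$ with an active member, let $r_J=\max r_b$ and $d_J=\min(q_b-r_b)$, both taken over the active $b\in J$. For integers $u$, define
$$f_J(u)=\min\{r_J,\,u-d_J\},\qquad E_B(u)=\max\Big\{0,\max_Jf_J(u)\Big\},$$
where $J$ ranges over the runs of $B$ that have an active member. If there are no such runs, $E_B=0$.

The function $E_B$ vanishes for $u\le0$, and its increments are zero or one. Position $u$ is *reserved* for $B$ if $E_B(u)>E_B(u-1)$. Thus $E_B(u)$ counts the reserved positions up to $u$. A *hole* of $B$ is a maximal interval of reserved positions.

**Lemma 2.**

(a) $E_B(q_b)\ge r_b$ for every active $b\in B$.

(b) If classes $A$ and $B$ conflict and $E_A(u),E_B(u)>0$, then $E_A(u)+E_B(u)\le u-\theta$.

(c) Every class has at most $\kappa$ holes. For active $v$, at most $m_v$ holes of $\sigma(v)$ end before position $q_v$.

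*Proof.* (a) The run $J$ containing $b$ satisfies $r_J\ge r_b$ and $q_b-d_J\ge r_b$.

(b) Let runs $J\subseteq A$ and $J'\subseteq B$ attain the two maxima. Since $J\subseteq\partial B$ and $J'\subseteq\partial A$, one run lies entirely before the other. By symmetry, suppose that $J$ comes first. Then (9) gives $r_a+\theta\le q_b-r_b$ for all active $a\in J$ and $b\in J'$. Hence $r_J+\theta\le d_{J'}$, and
$$E_A(u)+E_B(u)\le r_J+u-d_{J'}\le u-\theta .$$

(c) Let $p$ be the last position of a hole of $B$, and choose $J$ with $f_J(p)=E_B(p)$. Then $f_J(p-1)<f_J(p)=f_J(p+1)$, so $p=r_J+d_J$. Different holes therefore come from different runs. If $b\in J$ attains $d_J$, then $q_b=r_b+d_J\le p$. So $p<q_v$ implies $\ell_b<\ell_v$, and for $B=\sigma(v)$ the run $J$ is counted by $m_v$. ∎

For active $v$, start with the positions $\{1,\dots,q_v\}$. Delete every hole of $\sigma(v)$, and also the $w_v$ positions that follow each hole. Call the remaining set $\mathcal L_v$. For any finite set $\mathcal L$ of integers, write $\mathcal L[u]=|\{l\in\mathcal L:l\le u\}|$.

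**Lemma 3.** If an active user $v$ belongs to class $A$, then $\mathcal L_v[u]\ge E_A(u)$ for all integers $u\le q_v$.

*Proof.* We may assume $E_A(u)>0$. Put $B=\sigma(v)$. If $E_B(u)=0$, then $\mathcal L_v[u]=u\ge E_A(u)$. Otherwise $A$ and $B$ conflict, and Lemma 2(b) and (c) give
$$\mathcal L_v[u]\ge u-E_B(u)-m_vw_v\ge E_A(u).\qquad∎$$

### B. Achievable Scheme

For a finite set $\mathcal L$ of integers, let $W(\mathcal L)=\sum_{l\in\mathcal L}\xi_l2^{-l}$, where the $\xi_l$ are independent uniform signs. We treat $n$ channel uses as one symbol.

For each class $B$, including the empty class, draw an independent $n\times n$ matrix $\mathbf G_B$ with i.i.d. $\mathcal N(0,1/n)$ entries. Let $\mathbf G$ denote the collection of these matrices. Active transmitter $v$ uses the input
$$\mathbf x_v=\mathbf G_{\sigma(v)}\mathbf t_v,$$
where the vectors $\mathbf t_v$ are independent and have i.i.d. coordinates distributed as $W(\mathcal L_v)$. Then $\mathbb E\|\mathbf x_v\|^2\le n/3$.

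Random coding with time-sharing variable $\mathbf G$, treating interference as noise, achieves the rates $\frac1nI(\mathbf x_k;\mathbf y_k\mid\mathbf G)$ simultaneously [15, Ch. 6]. By Carathéodory's theorem, finitely many values of $\mathbf G$ give the same rates and powers. It remains to bound these mutual informations.

Fix an active user $k$ in class $A$, and write $q=q_k$. Every interferer $v$ of $k$ has $\sigma(v)=A$. The interference is therefore $\mathbf G_A\mathbf t_f$, where $\mathbf t_f$ is the sum of $\mathbf t_v$ over the active $v\in\mathcal I_k$.

Let $\mathcal M$ be the set of positions in $\{-K+1,\dots,q\}$ that are not reserved for $A$. By Lemma 3,
$$|\mathcal M|=K+q-E_A(q),\qquad \mathcal L_k[u]+\mathcal M[u]\ge K+u\quad(-K\le u\le q).\tag{10}$$
Let $\mathbf t_0$ be an independent vector with i.i.d. coordinates distributed as $W(\mathcal M)$. We degrade the receiver by adding $\mathbf G_A\mathbf t_0$ and raising the noise variance to $4^{-q}$. Define
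$$\mathbf y'=\mathbf G_{\sigma(k)}\mathbf t_k+\mathbf G_A\mathbf t_0+2^{-q}\mathbf z,\qquad \mathbf y''=\mathbf G_A(\mathbf t_f+\mathbf t_0)+2^{-q}\mathbf z .$$
The degraded output is $\mathbf x_k+\mathbf y''=\mathbf y'+\mathbf G_A\mathbf t_f$. Data processing, followed by conditioning on $\mathbf t_f$ in the output entropy, gives
$$I(\mathbf x_k;\mathbf y_k\mid\mathbf G)\ge h(\mathbf y'\mid\mathbf G)-h(\mathbf y''\mid\mathbf G).\tag{11}$$
We compare both terms with $h_0=h(2^{-q}\mathbf z)=\frac n2\log(2\pi e)-nq$.

**Lemma 4.** $h(\mathbf y''\mid\mathbf G)\le h_0+n(|\mathcal M|+\kappa+1)$.

*Proof.* Each coordinate of $\mathbf t_f+\mathbf t_0$ is a sum of independent terms $\pm2^{-l}$, where $l>-K$ is not reserved for $A$. We claim that if $a=-K$, or if $a$ is reserved for $A$, then the terms with $l>a$ have total variance at most $\frac23\,4^{-a}$.

The terms of $\mathbf t_0$ contribute at most $\frac13\,4^{-a}$. If $a=-K$, the interferers contribute at most $K/3\le\frac13\,4^{K}$. Suppose that $a$ is reserved and that interferer $v$ uses a position after $a$. Then the hole containing $a$ ends before $q_v$, so $m_v\ge1$ by Lemma 2(c). Moreover, all positions of $v$ after $a$ exceed $a+w_v$. Thus $v$ contributes at most $\frac13\,4^{-a-w_v}$, and (8) proves the claim.

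Let $p$ be the last reserved position not exceeding $q$. It exists by Lemma 2(a). The elements of $\mathcal M$ before $p$ form at most $\kappa$ maximal intervals, since each is followed by a different hole. Their total length is $|\mathcal M|-(q-p)$.

Consider one such interval $\{a+1,\dots,b\}$ and one coordinate, and let $Q$ be the sum of the terms in that interval. Then $2^{b-1}Q$ lies in a fixed translate of $\mathbb Z$ and has variance at most $\frac16\,4^{b-a}$. An integer-valued random variable of variance $\omega$ has entropy at most $\frac12\log\big(2\pi e(\omega+\frac1{12})\big)$, as one sees by adding an independent uniform variable on $[0,1]$. Hence
$$H(Q)\le b-a+\tfrac12\log\frac{3\pi e}8\le b-a+1 .$$

Given $\mathbf G$ and all these sums, only the noise and the terms with $l>p$ remain. By the claim and the Gaussian maximum-entropy bound, the conditional entropy of $\mathbf y''$ is then at most
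$$h_0+\frac n2\log\Big(1+\frac23\,4^{q-p}\Big)\le h_0+n(q-p+1).$$
Adding the entropies of the sums $Q$ proves the lemma. ∎

**Lemma 5.** For all sufficiently large $n$, $h(\mathbf y'\mid\mathbf G)\ge h_0+n(K+q-6)$.

*Proof.* Let $(\tilde{\mathbf t}_k,\tilde{\mathbf t}_0)$ be an independent copy of $(\mathbf t_k,\mathbf t_0)$, and put
$$\tau^2=\tfrac1n\big(\|\mathbf t_k-\tilde{\mathbf t}_k\|^2+\|\mathbf t_0-\tilde{\mathbf t}_0\|^2\big).$$
Since $\sigma(k)\ne A$, the two matrices in $\mathbf y'$ are independent. Given the two differences, the vector $\mathbf G_{\sigma(k)}(\mathbf t_k-\tilde{\mathbf t}_k)+\mathbf G_A(\mathbf t_0-\tilde{\mathbf t}_0)$ is therefore $\mathcal N(0,\tau^2\mathbf I)$.

Let $p_{\mathbf G}$ be the density of $\mathbf y'$ given $\mathbf G$. Then $\int p_{\mathbf G}^2$ is the density at zero of the difference of two conditionally independent copies of $\mathbf y'$. By Jensen's inequality,
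$$h(\mathbf y'\mid\mathbf G)\ge-\log\mathbb E\int p_{\mathbf G}^2=\frac n2\log(2\pi)-\log\mathbb E\,(\tau^2+2\cdot4^{-q})^{-n/2}.\tag{12}$$

Next let $W$ and $\tilde W$ be independent copies of some $W(\mathcal L)$, and let $u$ be an integer. Condition on $\tilde W$ and on the signs of $W$ after position $u$. Then $W-\tilde W$ is uniform on $2^{\mathcal L[u]}$ distinct points of a translate of $2^{1-u}\mathbb Z$. Since $\sum_{i\in\mathbb Z}e^{-4(i+x)^2}\le1+\sqrt\pi/2<2$ for every $x$,
$$\mathbb E\,e^{-4^u(W-\tilde W)^2}\le2^{1-\mathcal L[u]}.$$
Apply this to each coordinate of $\mathbf t_k$ and $\mathbf t_0$. Markov's inequality and (10) give
$$\Pr[\tau\le2^{-u}]\le e^n\,\mathbb E\,e^{-n4^u\tau^2}\le(4e)^n2^{-n(K+u)}\qquad(-K\le u\le q).$$

Splitting the range of $\tau$ into dyadic intervals shows that
$$(\tau^2+2\cdot4^{-q})^{-n/2}\le2^{-nK}+\sum_{u=-K}^q2^{n(u+1)}\mathbf 1\{\tau\le2^{-u}\}.$$
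The expectation of the right side is at most $(K+q+2)(8e)^n2^{-nK}$. By (12),
$$h(\mathbf y'\mid\mathbf G)-h_0\ge n\big(K+q-3-\tfrac32\log e\big)-\log(K+q+2).$$
Since $3+\frac32\log e<6$, the lemma follows. ∎

Combining (10), (11), Lemmas 4 and 5, and Lemma 2(a), we get
$$\tfrac1nI(\mathbf x_k;\mathbf y_k\mid\mathbf G)\ge E_A(q)-\kappa-7\ge r_k-\kappa-7>R_k-g$$
for every active $k$, once $n$ is large. This proves Theorem 5.

### C. The Gap

Put $\mu=\max_B\mu_B\le K/2$. A class $B$ has at most $\min\{|B|,|\partial B|+1\}$ runs, so $\kappa\le\mu+1$.

Suppose that $B=\sigma(v)$ is nonempty. Since $v\in\partial B$, the runs counted by $m_v$ lie entirely before $v$. They contain at least $m_v$ members of $B$, and at least $m_v-1$ members of $\partial B$ lie between them. Therefore
$$m_v\le\mu_{\sigma(v)},\qquad 2m_v\le v.\tag{13}$$
If $\sigma(v)$ is empty, then $m_v=0$. We now make three choices of the guard lengths.

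*The upper bound in Theorem 1.* Write $\beta=\beta(D)$. Take $w_v=\lceil\frac12\log\Delta_{\sigma(v)}\rceil$, with $w_v=0$ if $\sigma(v)$ is empty. Then (8) holds, and $\theta\le\beta/2+\mu$ by (13). Theorem 5 gives
$$\delta(D)\le\tfrac14\beta+\tfrac32\mu+10 .$$
It suffices to show that $\mu_B\le\beta+1$ for every class $B$. This is clear if $\Delta_B\ge2$ or $\mu_B\le1$.

In the remaining case, all members of $B$ hear the same single interferer $j$. Every other user in $\partial B$ must then hear all of $B$. These users lie in one class $B'$, which has $\Delta_{B'}\ge|B|\ge2$ and $\mu_{B'}\ge\mu_B-1$. Hence $\beta\ge\mu_B-1$. Together with Section II, this proves Theorem 1.

*The upper bound in Theorem 2.* Put $\lambda=K/\ln K$, so that $\lambda\ge e$ and $\lambda\ge\sqrt K$. Take
$$w_v=\Big\lceil\frac K{2v}\log\lambda\Big\rceil+1 .$$
Users early in the order get longer guards, but by (13) they need fewer of them. Since $K/v\ge1+(K-v)/K$,
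$$\sum_{v=1}^K4^{-w_v}\le\frac14\sum_{v=1}^K\lambda^{-K/v}\le\frac1{4\lambda}\sum_{i\ge0}\lambda^{-i/K}\le\frac1{4\lambda}\Big(1+\frac K{\ln\lambda}\Big)\le\frac14\Big(\frac1e+2\Big)<1 .$$
Thus (8) holds. By (13), $\theta\le\frac K4\log\lambda+K$. Since $\kappa\le K/2+1$, Theorem 5 gives
$$\delta(D)\le\frac K8\log\lambda+K+10 .$$

*Equal noise variances.* Each class is now a single run, and every $m_v$ is zero. Taking all $w_v=0$, we have $\kappa=1$ and $\theta=0$, so Theorem 5 gives a gap of ten bits. This completes the proof of Theorem 2.

## IV. Conclusion

For unit-gain interference channels with equal powers, the single-user and Z-channel bounds are within a constant gap of capacity for all noise levels exactly when the topology is a twin topology. We determined this gap for every twin topology up to absolute constants, and found the first two terms of its largest value over $K$ users. The guard spaces of layered alignment can therefore reflect a real loss, and in these channels that loss is caused by unequal noise.

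The coefficient of the linear term in Theorem 2 remains undetermined. We have also not characterized the topologies for which the full acyclic bound of [1], including sets of three or more users, is within a constant gap for all noise levels.

## References

[1] M. Kim, Y. Chen, and S. Vishwanath, "Approximate capacity of a class of partially connected interference channels," arXiv:1701.07576, 2017.

[2] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[3] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[4] A. Jovičić, H. Wang, and P. Viswanath, "On network interference management," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[5] L. Zhou and W. Yu, "On the capacity of the $K$-user cyclic Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

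[6] S. A. Jafar, "Topological interference management through index coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[7] C. Geng, H. Sun, and S. A. Jafar, "Multilevel topological interference management," arXiv:1308.5434, 2013.

[8] T. A. Courtade and A. Özgür, "Approximate capacity of Gaussian relay networks: Is a sublinear gap to the cut-set bound plausible?" in *Proc. IEEE Int. Symp. Inf. Theory*, 2015.

[9] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[11] S. Verdú and D. Guo, "A simple proof of the entropy-power inequality," *IEEE Trans. Inf. Theory*, vol. 52, no. 5, 2006.

[12] M. Madiman, "On the entropy of sums," in *Proc. IEEE Inf. Theory Workshop*, 2008.

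[13] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[14] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.
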